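# Worst-case Kolmogorov distances in independent component analysis with near-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the ICA model $X=A\epsilon$ in dimension $p$ with i.i.d. sources. Sokol, Maathuis and Falkeborg showed that contaminating Gaussian sources at level $\beta$ moves the distribution function of $X$ by at most a multiple of $p\beta$, and they asked what happens as $p$ grows. We determine how far the factor $p$ can be lowered. For every source distribution we find, up to universal constants, the largest uniform distance over all $A$ between the distribution function of $X$ and its counterpart with standard Gaussian sources. We also find the order of the largest distance between two models with the same $AA^t$, for small $\beta$ and a fixed contaminating distribution with mean zero and finite variance, outside an explicit one-parameter family. The factor $p$ then becomes $\log p$ for bounded contamination, and $(p/\sqrt{\log p})^{1-1/s^2}$ for Gaussian contamination of variance $s^2>1$.

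## 1. Introduction

In independent component analysis (ICA), one observes
$$X=A\epsilon,$$
where the $p\times p$ matrix $A$ is unknown and the sources $\epsilon_1,\dots,\epsilon_p$ are independent. For non-Gaussian sources, an invertible $A$ is determined up to the order and scale of its columns [5], and the LiNGAM approach to causal discovery rests on this fact [13]. For standard Gaussian sources, only $AA^t$ is determined.

Sokol, Maathuis and Falkeborg [14] studied the passage between these cases. Let $\zeta$ be the standard Gaussian distribution, give each source the distribution $P_e(\beta)=\beta\xi+(1-\beta)\zeta$, and let $F^A_\beta$ be the distribution function of $X$. Their Corollary 3.4 shows that $AA^t=BB^t$ implies
$$\|F^A_\beta-F^B_\beta\|_\infty\le(1+o(1))\,4p\beta\|\xi-\zeta\|_\infty\qquad(\beta\to0),\tag{1.1}$$
where $\|\cdot\|_\infty$ is the uniform, or Kolmogorov, norm. They deduce that for fixed $p$, the Kolmogorov–Smirnov statistic of $n$ observations does not separate $A$ from $B$ when $\sqrt n\beta\to0$. Finite-sample bounds, growing $p$ and more general sources are among the questions they leave open.

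**Example 1.1.** Let $\xi$ be Gaussian with mean zero and variance $s^2\ne1$. The bound (1.1) has order $p\beta$ for every $s$. We will see that for small $\beta$, the worst case over $A$ and $B$ has order $\min\{1,\beta\log p\}$ if $s<1$, and order $\min\{1,\beta(p/\sqrt{\log p})^{1-1/s^2}\}$ if $s>1$. Thus, for $s<1$ and $\beta=o(1/\log p)$, all models with the same $AA^t$ have nearly the same distribution function, although each observation may have $p^{1-o(1)}$ contaminated sources. ∘

The example suggests the question we answer here: which features of the source distribution govern the dependence on $p$?

## 2. Problem statement and main results

Let $p\ge2$. For a probability measure $P$ on $\mathbb R$, let $F^A_P$ be the distribution function of $A\epsilon$ when $\epsilon$ has distribution $P^{\otimes p}$. Put
$$\Delta_p(P,Q)=\sup_A\|F^A_P-F^A_Q\|_\infty,\qquad D_p(\beta)=\sup_{AA^t=BB^t}\|F^A_\beta-F^B_\beta\|_\infty .$$
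Call an intersection of at most $p$ closed halfspaces a *$p$-polyhedron*. Then $\Delta_p(P,Q)$ is the supremum of $|P^{\otimes p}(K)-Q^{\otimes p}(K)|$ over $p$-polyhedra $K\subset\mathbb R^p$.

Both suprema are unchanged if the matrices are required to be invertible. Indeed, $AA^t=BB^t$ means that $B=AU$ with $U$ orthogonal, and the indicator of $\{Ay\le x\}$ is the pointwise limit of those of $\{A_jy\le x+j^{-1}\mathbf 1\}$ whenever $\|A_j-A\|\le j^{-2}$.

Applying Lemma A.1 of [14] to one coordinate at a time gives
$$\Delta_p(P,Q)\le2p\|P-Q\|_\infty.\tag{2.1}$$
Logarithmic dependence on $p$ is familiar from the invariance principle for polytopes [7] and from central limit theorems over rectangles [3], which now have sharp rates for arbitrary covariance [4, 16]. Applied to $A\epsilon$, these results require the entries of $A$ to be small relative to the norms of their rows, and their bounds do not vanish as $P\to\zeta$. Bounds that do vanish are known for one-dimensional sums, see [9] and its references. Minimax rates for high-dimensional ICA are studied in [1]. None of these results determines $\Delta_p$ or $D_p$.

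We write $c,C$ for positive universal constants, and $\asymp$ for equality up to such constants. A subscript $\xi$ allows dependence on $\xi$. Let $\varphi$ and $\bar\Phi=1-\Phi$ be the density and upper tail of $\zeta$. Define $T=T_p$ by $\bar\Phi(T)=1/p$, and put $w(t)=\max\{\bar\Phi(|t|),1/p\}$. For a signed measure $\nu$ of total mass zero, with tail function $N(t)=\nu((t,\infty))$, let
$$a_p=\sup_{t\in\mathbb R}\frac{|N(t)|}{w(t)},\qquad b_p=\sup_{0\le t\le T}\frac{\max\{|\int_t^TN|,\ |\int_{-T}^{-t}N|\}}{\varphi(t)},\qquad m_p=\Big|\int_{-T}^TN\Big|,$$
and define the norm
$$\Lambda_p(\nu)=a_p+b_p\log p+m_p\sqrt p .$$
Here $a_p$ is a weighted Kolmogorov norm, $b_p$ is a weighted stop-loss norm, and $m_p$ compares means after clipping to $[-T,T]$.

**Theorem 2.1.** *For every $p\ge2$ and every probability measure $P$ on $\mathbb R$,*
$$\Delta_p(P,\zeta)\asymp\min\{1,\Lambda_p(P-\zeta)\}.$$

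No moments or densities are assumed. If $N$ vanishes on $[-T,T]$, then $\Lambda_p(\nu)=p\|\nu\|_\infty$. So the order of (2.1) cannot be improved when only $\|P-\zeta\|_\infty$ is known.

For a fixed contaminating distribution the situation is different. Define
$$\lambda_p(\xi)=\log p\,\sup_{0\le t\le T}\frac{\xi(|x|\ge t)}{(1+t)\varphi(t)} .$$

**Theorem 2.2.** *Let $\xi$ have mean zero and finite variance, and suppose that $\xi$ does not have a density of the form $(1+\alpha(x^2-1))\varphi(x)$. There is $\beta_0(\xi)>0$ such that, for all $p\ge2$ and $0<\beta\le\beta_0(\xi)$,*
$$D_p(\beta)\asymp_\xi\min\{1,\beta\lambda_p(\xi)\}.$$

For such $\xi$, the best replacement for the factor $4p$ in (1.1) therefore has order $\lambda_p(\xi)$. Sections 3 and 4 give the two halves of Theorem 2.1, and Section 5 treats Theorem 2.2. The proofs are in Appendix A.

## 3. An upper distance bound

**Theorem 3.1.** *For every probability measure $P$, we have $\Delta_p(P,\zeta)\le C\Lambda_p(P-\zeta)$.*

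As in Lindeberg's method, we replace the coordinates one at a time. Each step integrates a log-concave function against $P-\zeta$, and our first lemma bounds the error of a step.

Fix $\sigma\in[0.9,1.1]$. Let $\zeta_\sigma$ be the mean zero Gaussian distribution with variance $\sigma^2$, let $E$ denote integration against it, and let $\gamma_\sigma$ be its product measure in any dimension. Let $\mathcal L$ be the class of upper semicontinuous log-concave functions $f:\mathbb R\to[0,1]$, and put
$$S(f)=\tfrac12\sup_tf(t)e^{-t^2/4},\qquad\rho(f)=1-\frac{E\sqrt f}{\sqrt{Ef}},$$
with $\rho(f)=1$ if $Ef=0$.

**Lemma 3.2.** *Let $\nu$ have total mass zero, and suppose that*

1. *$|N(t)|\le\kappa\bar\Phi(|t|/\sigma)$ for $|t|\le T$, and $|N(t)|\le\kappa/p$ for $|t|>T$;*
2. *$|\int_{-T}^TN|\le\kappa/\sqrt p$;*
3. *$\int_t^TN\ge0\ge\int_{-T}^{-t}N$ for $0\le t\le T$.*

*Then $\int f\,d\nu\le C\kappa\,(S(f)\rho(f)+1/p)$ for all $f\in\mathcal L$.*

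The third condition is a truncated convex order relation. We will arrange it by changing the Gaussian variance slightly.

The difficulty is to sum these errors without losing a factor of $p$. Jensen's inequality for the square root of the Gaussian measure pays for most steps. It does not pay for thin sets, which can have Gaussian measure zero and still carry atoms of $P^{\otimes p}$. To handle them, define for closed convex $K\subset\mathbb R^d$
$$\omega(K)=\inf_H\frac{\gamma_\sigma((K+H)/2)}{\gamma_\sigma(H)},$$
where $H$ ranges over compact convex sets of positive measure. For $d=0$, both $\gamma_\sigma(K)$ and $\omega(K)$ indicate whether $K$ is nonempty. Our use of $\omega$ is in the spirit of the tensorization arguments of Maurey [10] and Talagrand [15].

**Lemma 3.3.** *We have $\sqrt{\gamma_\sigma(K)}\le\omega(K)\le1$. For $d\ge1$, let $K_t=\{y:(t,y)\in K\}$ and put*
$$g(t)=\gamma_\sigma(K_t),\qquad f(t)=\omega(K_t),\qquad\delta=\omega(K)-Ef .$$
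*Then $f,g\in\mathcal L$, and*
$$S(f)\le\omega(K),\qquad S(f)\rho(f)\le\delta,\qquad S(g)\,Ef\le\gamma_\sigma(K).$$

By the last inequality, $\omega$ loses a fixed fraction of its value whenever a sufficiently thin direction is integrated out.

The cost of changing the variance is the bound on the total convex influence of a polytope, due to De, Nadimpalli and Servedio [6, Proposition 69]. We include a short proof of the form we need.

**Lemma 3.4.** *For every $p$-polyhedron $K$ in any dimension and all $\sigma,\sigma'>0$,*
$$|\gamma_\sigma(K)-\gamma_{\sigma'}(K)|\le C\log p\,|\log(\sigma/\sigma')|.$$

## 4. A lower distance bound

For use in Section 5, we allow a reference distribution other than $\zeta$.

**Theorem 4.1.** *Let $P$ and $Q$ be probability measures with $Q(|x|\ge t)\le4w(t)$ for all $t\ge0$. Then*
$$\Delta_p(P,Q)\ge c\min\{1,\Lambda_p(P-Q)\}.$$

Each term of $\Lambda_p$ comes from explicit matrices. Signed coordinate projections give $a_p$, and a single row summing the coordinates gives $m_p\sqrt p$. For $b_p\log p$, we divide the coordinates into blocks and take as rows the indicators of all small subsets of each block. This last construction is related to the tribes function of Ben-Or and Linial [2] and to the approximations of $\ell_1$ balls in [6].

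Since $Q=\zeta$ is admissible, Theorems 3.1 and 4.1 together prove Theorem 2.1.

## 5. ICA models with contaminated Gaussian noise

Throughout this section, $\xi\neq\zeta$ has mean zero and finite variance. Note that $\Lambda_p(P_e(\beta)-\zeta)=\beta\Lambda_p(\xi-\zeta)$.

**Lemma 5.1.** *We have $\Lambda_p(\xi-\zeta)\asymp_\xi\lambda_p(\xi)$.*

Taking $t=0$ gives $\lambda_p(\xi)\ge\log p$, and Chebyshev's inequality gives $\lambda_p(\xi)\le C_\xi\,p/\log p$. The factor $p$ is thus never of the right order for a fixed $\xi$ of finite variance. From $e^{T^2/2}\asymp p/\sqrt{\log p}$ we obtain the following orders.

| Contaminating distribution $\xi$ | Order of $\lambda_p(\xi)$ |
|---|---|
| Bounded support, or Gaussian with variance $s^2<1$ | $\log p$ |
| Gaussian with variance $s^2>1$ | $(p/\sqrt{\log p})^{1-1/s^2}$ |
| Centered standard exponential | $p\,e^{-\sqrt{2\log p}}$ |
| Student with $k>2$ degrees of freedom | $p/(\log p)^{k/2}$ |

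To pass from $\Delta_p$ to $D_p$, we compare a polyhedron with its rotations. The first bound below uses a uniformly random rotation. The second rotates pairs of coordinates by $\pi/4$.

**Lemma 5.2.**

1. *For all $\beta\in(0,1)$, we have $D_p(\beta)\ge\Delta_p(P_e(\beta),\zeta)-C_\xi\beta\log p$.*
2. *If $\xi$ is as in Theorem 2.2, there is $\beta_0(\xi)>0$ such that $D_p(\beta)\ge c_\xi\beta\log p$ whenever $\beta\le\beta_0(\xi)$ and $\beta\Lambda_p(\xi-\zeta)\le1$.*

The exclusion in Theorem 2.2 is necessary. For an excluded $\xi$, the coefficient of $\beta$ in the characteristic function of $A\epsilon$ is $-\alpha|A^ts|^2e^{-|A^ts|^2/2}$. This depends only on $AA^t$, so $D_p(\beta)=O(\beta^2)$ for fixed $p$.

We obtain a finite-sample counterpart of Theorem 4.3 of [14], in which the dimension may grow at any rate.

**Corollary 5.3.** *Let $\xi$ be as in Theorem 2.2, let $p_n\ge2$ and $\beta_n\to0$, and put $r_n=\sqrt n\,\beta_n\lambda_{p_n}(\xi)$. Let $\mathbb F_n$ be the empirical distribution function of $n$ independent observations from $F^{A_n}_{\beta_n}$.*

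1. *If $A_nA_n^t=B_nB_n^t$, then for every sample, $\sqrt n\|\mathbb F_n-F^{A_n}_{\beta_n}\|_\infty$ and $\sqrt n\|\mathbb F_n-F^{B_n}_{\beta_n}\|_\infty$ differ by at most $C_\xi r_n$.*
2. *If $r_n\to\infty$, there are invertible $A_n,B_n$ with $A_nA_n^t=B_nB_n^t$, and points $x_n$, such that $\sqrt n|\mathbb F_n(x_n)-F^{A_n}_{\beta_n}(x_n)|$ is bounded in probability while $\sqrt n|\mathbb F_n(x_n)-F^{B_n}_{\beta_n}(x_n)|\to\infty$ in probability.*

## 6. Discussion

Theorem 2.1 reduces the worst case over all mixing matrices to three one-dimensional quantities. Under the assumptions of Theorem 2.2, the scale $\beta\asymp1/\sqrt n$ of [14] becomes $\beta\asymp1/(\sqrt n\,\lambda_p(\xi))$ in growing dimension.

These statements concern the Kolmogorov distance. A small Kolmogorov distance does not prevent other statistics, such as likelihood ratios, from separating two models. The lower bounds also concern the worst matrices, and a particular pair may be much closer.

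Two questions remain. Is there a formula for $D_p$ with universal constants, valid for every source distribution? It would have to be invariant under rescaling the sources. And what replaces $\Lambda_p$ when $\zeta$ is another log-concave distribution?

## Appendix A: Proofs

We use freely that $\bar\Phi(t)\asymp\varphi(t)/(1+t)$ for $t\ge0$, that $(1+T)^2\asymp\log p$, and that $T^2\le2\log p$. We also use two published results.

- **Prékopa–Leindler inequality** [12]. Gaussian measures are log-concave. If $m,f,h\ge0$ are measurable and $m((t+s)/2)\ge\sqrt{f(t)h(s)}$ for all $s,t$, then $Em\ge\sqrt{Ef\,Eh}$.
- **Nazarov's inequality** [11], see also [8]. The standard Gaussian surface area of a $p$-polyhedron is at most $C\sqrt{\log p}$, in any dimension.

### A.1. Proofs for Section 3

*Proof of Lemma 3.2.* Assume $f\not\equiv0$. The log-concave functions $f_j(t)=\sup_sf(s)e^{-j|t-s|}$ decrease pointwise to $f$, with $S(f_j)\to S(f)$ and $\limsup_j\rho(f_j)\le\rho(f)$. We may therefore assume that $\log f$ is finite and Lipschitz. Write $S=S(f)$ and $\rho=\rho(f)$. By rescaling, we take $\sigma=1$ and replace $T$ by $\tau=T/\sigma$. After this rescaling $f(t)\le2Se^{t^2/3}$, so $Ef\le CS$.

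We have $\int f\,d\nu=\int f'N$. As $f$ is unimodal, the range $|t|>\tau$ contributes at most $2\kappa/p$. Moreover,
$$\int\bar\Phi(|t|)|f'(t)|\,dt=\int_0^\infty\varphi(s)\int_{-s}^s|f'|\,dt\,ds\le4S\int_0^\infty e^{s^2/3}\varphi(s)\,ds\le CS.$$
This proves the lemma unless $\rho$ is below a small universal constant, which we now assume. If $\rho=0$, then $f$ is constant, so assume also that $\rho>0$.

Write $f=e^hEf$, with $h$ concave, and put $v^2=E(e^{h/2}-1)^2=2\rho$. Since $Ef\le\min\{1,CS\}$, it suffices to show that
$$\int_{-\tau}^\tau(e^h)'N\le C\kappa\,(v^2+v/\sqrt p).\tag{A.1}$$

**Pointwise bounds.** Each of the four intervals $t+[j,j+1]/(1+|t|)$, for $j=-4,-2,1,3$, has Gaussian measure at least $c_0\bar\Phi(|t|)$, with $c_0$ universal. Define $r$ by $\bar\Phi(r)=4v^2/c_0$. As $v$ is small, $r\ge1$.

For $|t|\le r$, each of these intervals contains a point at which
$$|e^{h/2}-1|\le v/\sqrt{c_0\bar\Phi(|t|)}\le1/2 .$$
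By concavity, the right derivative $h'$ between the two inner points lies between the slopes of the two outer chords. Hence
$$|h(t)|+\frac{|h'(t)|}{1+|t|}\le\frac{Cv}{\sqrt{\bar\Phi(|t|)}}\le C\qquad(|t|\le r).\tag{A.2}$$
In particular, $|h'(0)|\le Cv\le1$.

**The outer range.** For $t>r$ we have $h'(t)\le1$, so $|(e^h)'|\le2e^h-(e^h)'$. Integrating by parts and using $e^h\le2+2(e^{h/2}-1)^2$, we get
$$\int_r^\infty\bar\Phi\,|(e^h)'|\le2\int_r^\infty e^h\varphi+\bar\Phi(r)e^{h(r)}\le Cv^2.$$
The range $t<-r$ is symmetric. Thus $|t|>r$ contributes at most $C\kappa v^2$ to (A.1).

**The inner range.** Let $s=\min\{r,\tau\}$, and write $e^h=1+h+q$. By (A.2), on $[-s,s]$ we have
$$0\le q\le C(e^{h/2}-1)^2,\qquad\bar\Phi(|t|)q(t)\le Cv^2.$$
Since $q'=(e^h-1)h'$ and $h$ is concave, $[-s,s]$ splits into at most five intervals on which neither $q'$ nor $t$ changes sign. Integration by parts on each of them gives $\int_{-s}^s\bar\Phi(|t|)|q'|\le Cv^2$.

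It remains to bound $\int_{-s}^sh'N$. Extend $h'$ from $[-s,s]$ to a nonincreasing function $k$ on $[-\tau,\tau]$, using the constant values $h'(\pm s)$. If $r<\tau$, this changes the integral by at most
$$C\kappa(1+r)\int_r^\infty\bar\Phi\le C\kappa v^2.$$
Almost everywhere on $(0,\tau]$, the function $k(0)-k$ is a positive mixture of indicators of intervals $(t,\tau]$. On $[-\tau,0)$, the same holds for $k-k(0)$ with intervals $[-\tau,-t)$. Condition 3 therefore gives $\int_{-\tau}^\tau(k-k(0))N\le0$. Finally, condition 2 gives $|k(0)\int_{-\tau}^\tau N|\le C\kappa v/\sqrt p$. This proves (A.1). □

*Proof of Lemma 3.3.* Write $\gamma=\gamma_\sigma$. Log-concavity gives
$$\gamma((K+H)/2)\ge\sqrt{\gamma(K)\gamma(H)}\ge\sqrt{\gamma(K)}\,\gamma(H),$$
and taking $H$ to be a large ball shows that $\omega(K)\le1$.

The function $g$ is log-concave because $\gamma$ is, and it is upper semicontinuous by Fatou's lemma. The same applies to $t\mapsto\gamma((K_t+H)/2)$ for each compact convex $H\subset\mathbb R^{d-1}$. Both properties pass to infima, so $f\in\mathcal L$.

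Suppose that nonnegative functions satisfy $m((t+s)/2)\ge k(t)h(s)$ for all $s,t$. We claim that
$$Em\ge(Ek^2)^{1/2}Eh,\qquad Em\ge S(k)\,Eh.\tag{A.3}$$
The first bound is the Prékopa–Leindler inequality for $k^2$ and $h^2$, followed by Jensen's inequality. For the second, note that $(t+s)^2/8\le s^2/2+t^2/6$ and $6\sigma^2\ge4$. The density $\varphi_\sigma$ of $\zeta_\sigma$ therefore satisfies $\varphi_\sigma((t+s)/2)\ge e^{-t^2/4}\varphi_\sigma(s)$. Hence, for each $t$,
$$Em=\tfrac12\int(m\varphi_\sigma)\Big(\frac{t+s}2\Big)ds\ge\tfrac12k(t)e^{-t^2/4}Eh.$$

For compact convex $H\subset\mathbb R^d$, apply (A.3) with $k=f$, $h(s)=\gamma(H_s)$ and $m(z)=\gamma(((K+H)/2)_z)$. The hypothesis holds by the definition of $\omega(K_t)$. Taking the infimum over $H$ gives $(Ef^2)^{1/2}\le\omega(K)$ and $S(f)\le\omega(K)$.

Hölder's inequality, $Ef\le(E\sqrt f)^{2/3}(Ef^2)^{1/3}$, can be written as
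$$Ef\le(1-\rho(f))(Ef^2)^{1/2}.\tag{A.4}$$
Thus $\delta\ge\rho(f)\omega(K)\ge\rho(f)S(f)$.

Finally, $K_{(t+s)/2}\supset(K_s+K_t)/2$. Exhausting $K_t$ by compact convex sets gives $g((t+s)/2)\ge g(t)f(s)$. Now (A.3) yields $\gamma(K)=Eg\ge S(g)Ef$. □

*Proof of Lemma 3.4.* We may assume that $K$ has nonempty interior. Let $x_j$ be the signed distance from the origin to the hyperplane of the $j$th facet, and let $I_j\le\varphi(x_j)$ be the Gaussian area of that facet. By the divergence theorem,
$$\frac{d}{ds}\gamma_1(sK)\Big|_{s=1}=\sum_jx_jI_j.$$
The facets with $|x_j|\le\sqrt{2\log p}$ contribute at most $C\log p$ in absolute value, by Nazarov's inequality. The others contribute at most $p\sqrt{2\log p}\,\varphi(\sqrt{2\log p})\le\sqrt{\log p}$. Apply this to every dilate of $K$ and integrate. □

*Proof of Theorem 3.1.* Write $\Lambda=\Lambda_p(P-\zeta)$, and let $N$ be the tail function of $P-\zeta$. By (2.1), we may assume that $T\ge2$. We may also assume that $\Lambda$ is positive and below a small universal constant.

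**Step 1: two Gaussian comparisons.** For $0\le t\le T$,
$$\Big|\int_t^TN\Big|\le4\Lambda T^{-2}(\varphi(t)-\varphi(T)).$$
For $t\le T/2$ this follows from $b_p\le\Lambda/\log p$ and $\varphi(T)\le\varphi(t)/2$. For $t\ge T/2$ it follows from $|N(s)|\le\Lambda\varphi(s)/s\le4\Lambda T^{-2}s\varphi(s)$. The same bound holds for $\int_{-T}^{-t}N$.

Put $\sigma_\pm=1\pm\theta$, where $\theta=C_1\Lambda/T^2$. The tail functions of $\zeta-\zeta_{\sigma_-}$ and $\zeta_{\sigma_+}-\zeta$ are odd, and they are positive and decreasing on $[T,\infty)$. Provided that $C_1\Lambda\le1/10$, they are comparable to $\theta t\varphi(t)$ on $[0,T]$, with constants independent of $C_1$.

For a sufficiently large universal $C_1$, both $P-\zeta_{\sigma_-}$ and $\zeta_{\sigma_+}-P$ therefore satisfy the three conditions of Lemma 3.2 with parameter $C\Lambda$. Using subscripts $\pm$ for $\sigma_\pm$, we obtain $\kappa\le C\Lambda$ such that, for all $f\in\mathcal L$,
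$$\int f\,dP\le E_-f+\kappa S(f)\rho_-(f)+\kappa/p,\tag{A.5}$$
$$\int f\,dP\ge E_+f-\kappa S(f)\rho_+(f)-\kappa/p.\tag{A.6}$$
By Lemma 3.4, we can also arrange that any two of $\gamma_-$, $\gamma_1$ and $\gamma_+$ differ by at most $\kappa$ on $p$-polyhedra. We may assume $\kappa\le10^{-4}$.

From now on $\omega,f,g,\delta$ are as in Lemma 3.3 with $\sigma=\sigma_-$. We abbreviate $G=\gamma_-(K)$ and $\omega=\omega(K)$. That lemma and (A.5) give
$$\int f\,dP\le\omega-\delta/2+\kappa/p.\tag{A.7}$$
By induction on $d$, it follows that
$$P^{\otimes d}(K)\le\omega+\kappa d/p.\tag{A.8}$$
We will also use two consequences of Lemma 3.3:
$$S(g)\le S(\sqrt g)\le\omega,\qquad\text{and}\qquad S(g)\le2G/\omega\le2\sqrt G\ \text{ if }\delta<\omega/2.\tag{A.9}$$
The first holds because $g\le\sqrt g\le f$. The second holds because $Ef>\omega/2$ in that case.

**Step 2: the upper estimate.** We show by induction on $d$ that, for closed convex $K\subset\mathbb R^d$,
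$$P^{\otimes d}(K)\le G+8\kappa\big(\sqrt G+\omega+1+d/p\big).\tag{A.10}$$
This is clear for $d=0$, and it follows from (A.8) if $\omega\le\kappa$. So assume $\omega>\kappa$, and let $\rho=\rho_-(g)$. Applying (A.4) to $\sqrt g$ shows that $\rho_-(\sqrt g)\le\rho$. Hence (A.5) gives
$$\int g\,dP\le G+\kappa S(g)\rho+\frac\kappa p,\qquad\int\sqrt g\,dP\le(1-\rho)\sqrt G+\kappa S(\sqrt g)\rho+\frac\kappa p.$$
Integrate the induction hypothesis for $K_t$ against $P$, and insert these bounds and (A.7). Then (A.10) follows once we know that
$$\rho\big(S(g)/8+\kappa S(\sqrt g)\big)\le\rho\sqrt G+\delta/2.$$
If $\delta\ge\omega/2$, the left side is at most $\omega/4\le\delta/2$, by (A.9). Otherwise $S(g)\le2\sqrt G$ and $S(\sqrt g)^2\le S(g)/2\le G/\kappa$, so the left side is at most $\rho\sqrt G\,(1/4+\sqrt\kappa)$. This proves (A.10).

**Step 3: the lower estimate.** Put $\alpha=16\kappa$ and $\bar u=\sqrt{\gamma_+(K)}$. We show by induction on $d$ that, for $p$-polyhedra $K\subset\mathbb R^d$,
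$$P^{\otimes d}(K)\ge(\bar u-\alpha)_+^2-\alpha(\omega+1+d/p).\tag{A.11}$$
This is clear if $d=0$ or $\bar u^2\le\kappa$. So assume $\bar u^2>\kappa$, which implies $\bar u\ge4\alpha$.

Let $u(t)=\sqrt{\gamma_+(K_t)}$, $\rho=\rho_+(u^2)$ and $k=(u-\alpha)_+^2$. Then $k\in\mathcal L$, because $x\mapsto\log(e^x-\alpha)$ is concave and increasing on its domain. Direct expansion gives
$$E_+(u-\bar u)^2=2\bar u^2\rho,\qquad E_+(u-\alpha)^2=(\bar u-\alpha)^2+2\alpha\bar u\rho.$$
By Chebyshev's inequality, $E_+(\alpha-u)_+^2\le2\alpha^2\bar u^2\rho/(\bar u-\alpha)^2\le\alpha\bar u\rho$. Consequently,
$$E_+k\ge(\bar u-\alpha)^2+\alpha\bar u\rho,\qquad\rho_+(k)\le\frac{\operatorname{Var}_+\sqrt k}{E_+k}\le\frac{2\bar u^2\rho}{(\bar u-\alpha)^2}\le4\rho.$$
Since $K$ and its sections are $p$-polyhedra, $u^2\le g+\kappa$ and $G\le\bar u^2+\kappa\le2\bar u^2$. Thus (A.9) gives
$$S(k)\le S(g)+\kappa\le2\delta+2\sqrt G+\kappa\le2\delta+4\bar u.$$
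Inserting these bounds into (A.6) yields
$$\int k\,dP\ge(\bar u-\alpha)^2-\alpha\delta/2-\kappa/p.$$
Together with (A.7) and the induction hypothesis for $K_t$, this proves (A.11).

At $d=p$, the bounds (A.10) and (A.11) give
$$\gamma_+(K)-80\kappa\le P^{\otimes p}(K)\le\gamma_-(K)+32\kappa.$$
Hence $\Delta_p(P,\zeta)\le81\kappa$. □

### A.2. Proofs for Section 4

*Proof of Theorem 4.1.* Write $\Delta=\Delta_p(P,Q)$, and let $N$, $a=a_p$ and $b=b_p$ refer to $\nu=P-Q$. For bounded $p$ we have $\Lambda_p(\nu)\le C\|\nu\|_\infty\le C\Delta$. We may thus assume that $p$ is large and $\Delta$ is small.

We use two elementary facts. First, for $x,y\in[0,1]$,
$$y^d\ge1/2\ \text{ and }\ |x^d-y^d|\le\Delta\quad\text{imply}\quad|x-y|\le4\Delta/d.\tag{A.12}$$
Second, let $E_P$ and $E_Q$ denote expectation under the product measures. If $G$ is bounded on $\mathbb R^d$, and is absolutely continuous with uniformly bounded variation in each variable, then telescoping gives
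$$E_PG-E_QG=\sum_{i=1}^d\mathbb E\int\partial_iG(Y_1,\dots,Y_{i-1},s,Y_{i+1},\dots,Y_d)\,N(s)\,ds.\tag{A.13}$$
In the $i$th term the $Y_j$ are independent, with distribution $P$ for $j<i$ and $Q$ for $j>i$.

**Step 1: the Kolmogorov term.** If $w(t)>1/8$, then $|N(t)|\le\Delta\le8\Delta w(t)$. Otherwise let $d=\lfloor1/(8w(t))\rfloor\le p$. For $t\ge0$, apply (A.12) to the probabilities of $\{y_1,\dots,y_d\le t\}$. For $t<0$, use $\{y_1,\dots,y_d\ge s\}$ and let $s\downarrow t$. We obtain
$$a\le64\Delta\le1.$$
In particular, both $P$ and $Q$ give $\{|x|\ge t\}$ mass at most $6w(t)$.

**Step 2: the mean term.** Let $\mu_P$ and $\mu_Q$ be the means after clipping to $[-T,T]$. Then $\mu=\mu_P-\mu_Q=\int_{-T}^TN$ satisfies $|\mu|\le1$. Assume $\mu\ne0$, and put
$$d=\min\{p,\lfloor\mu^{-2}\rfloor\},\qquad G(y)=\Phi\Big(d^{-1/2}\sum_{i\le d}(y_i-\mu_Q)\Big).$$
The function $G$ is a mixture of indicators of halfspaces, so $|E_PG-E_QG|\le\Delta$.

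The $i$th term of (A.13) is $\int g_i'N$, where $g_i$ is increasing, $0\le g_i\le1$ and $|g_i''|\le1/d$. It differs from $g_i'(0)\mu$ by at most
$$\frac ad\int|s|\bar\Phi(|s|)\,ds+\frac ap\le\frac{Ca}d.$$
No $Y_j$ is affected by clipping with probability at least $(1-6/p)^p\ge c$. Also, the clipped version of $d^{-1/2}\sum_{j\ne i}(Y_j-\mu_Q)$ has second moment at most $C$, and $|\mu_Q|\le C$. By Chebyshev's inequality, the argument of $\Phi$ at $s=0$ lies in a fixed bounded interval with probability at least $c/2$. Thus $g_i'(0)\ge c/\sqrt d$.

It follows that $\Delta\ge c\sqrt d\,|\mu|-Ca$. By Step 1, $\min\{1,m_p\sqrt p\}\le C\Delta$.

**Step 3: an exponential statistic.** After a reflection, we may assume that $b=|\Psi(t)|/\varphi(t)$ for some $t\in[0,T]$, where $\Psi(s)=\int_s^TN$. Put
$$\ell=\frac{\eta\log p}{(1+t)^2},$$
where $\eta$ is a small universal constant chosen in Step 4. Since $b\le Ca/(1+t)^2$, we have $b\log p\le C\Delta/\eta$ if $\ell<1$. So assume $\ell\ge1$.

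Let $\alpha=(1+t)/5$ and $\psi(x)=\exp(\alpha(\min\{x,T\}-t)_+)$. For $x\ge0$,
$$\varphi(t+x)\le\sqrt e\,\varphi(t)e^{-5\alpha x},\qquad\bar\Phi(t+x)\le C\bar\Phi(t)e^{-5\alpha x}.\tag{A.14}$$
Integration by parts gives
$$\int\psi\,d\nu=\alpha\Psi(t)+\alpha^2\int_t^Te^{\alpha(s-t)}\Psi(s)\,ds.$$
As $|\Psi|\le b\varphi$ and $\sqrt e/4<1/2$, we get $|\int\psi\,d\nu|\ge\alpha b\varphi(t)/2$. By (A.14), the integrals of $\psi^2$ against $P$ and $Q$ lie in $[1,1+C\bar\Phi(t)]$.

Set $d=\lceil\ell/\bar\Phi(t)\rceil$ and $W(y)=\prod_{i\le d}\psi(y_i)$. Then
$$\Big|\log\frac{E_PW}{E_QW}\Big|\ge c\,d\,\alpha b\varphi(t)\ge c\,\eta\,b\log p.\tag{A.15}$$

**Step 4: a polyhedral substitute.** Let $k=\lceil C_2\ell\rceil$ and $M=e^k$, where the universal constant $C_2$ is fixed below. Define
$$R(y)=\max_{I\subset\{1,\dots,d\},\ |I|\le k}\ \sum_{i\in I}(y_i-t),\qquad V=\min\{M,e^{\alpha R}\}.$$
There are at most $e^k(1+d/k)^k$ sets $I$, including the empty set. This number, $d$ and $M$ are all at most $\exp(C\ell(1+t)^2)$, with $C$ depending only on $C_2$. Choose $\eta$ so that all three are at most $p^{1/4}$.

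We claim that
$$|E_P(W-V)-E_Q(W-V)|\le Ca.\tag{A.16}$$
Apply (A.13). The range $s<t$ contributes nothing. On $s>T$, the function $W$ is constant in $s$ and $V$ is monotone, so this range contributes at most $dMa/p\le a$ in total.

For the range $t<s<T$, let $\mathcal E_0$ be the event that some coordinate exceeds $T$. Let $\mathcal E$ be the event that $\mathcal E_0$ occurs, or $W\ge M$, or more than $k$ coordinates exceed $t$. Outside $\mathcal E_0$ we have $V\le W$, and outside $\mathcal E$ we have $V=W$ locally in $s$. Since $\partial_iW=\alpha W$ and $0\le\partial_iV\le\alpha V$,
$$|\partial_i(W-V)|\le\alpha\,(W1_{\mathcal E}+M1_{\mathcal E_0}).$$
By (A.14), this range contributes at most
$$Ca\bar\Phi(t)\,\mathbb E(W1_{\mathcal E}+M1_{\mathcal E_0})$$
to the $i$th term, where now $Y_i=\min\{T,t+Y\}$ and $Y$ is an independent exponential variable of rate $5\alpha$.

Let $L$ be the number of coordinates exceeding $t$. As $d\bar\Phi(t)\le2\ell$, independence gives $\mathbb EW^2\le e^{C_3\ell}$ and $\mathbb Ee^L\le e^{C_3\ell}$, where $C_3$ does not depend on $C_2$ or $\eta$. Furthermore, $\Pr(\mathcal E_0)\le6d/p\le6M^{-3}$. Markov's inequality now gives $\Pr(\mathcal E)\le8e^{C_3\ell}/M$. With $C_2=2C_3+2$, the Cauchy–Schwarz inequality yields
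$$\mathbb E(W1_{\mathcal E}+M1_{\mathcal E_0})\le3e^{C_3\ell}M^{-1/2}+6M^{-2}\le9e^{-\ell}.$$
The sum over $i$ is at most $Ca\ell e^{-\ell}$, which proves (A.16). We also have $E_QV\le E_QW+6M^{-2}\le2E_QW$.

**Step 5: independent blocks.** Let $J=\lfloor M/E_QV\rfloor$, so that $1\le J\le M$. Let $V_1,\dots,V_J$ be copies of $V$ on disjoint blocks of $d$ coordinates.

The function $1-V/(2M)$ takes values in $[0,1]$ and is a continuous nonincreasing function of $R$. Hence $\prod_j(1-V_j/(2M))$ is a mixture of indicators of polyhedra, each involving at most $\sqrt p$ inequalities and $\sqrt p$ coordinates. Its expectations under $P$ and $Q$ therefore differ by at most $\Delta$.

Under $Q$, the expectation is $(1-E_QV/(2M))^J\ge1/2$. By (A.12),
$$|E_PV-E_QV|\le8M\Delta/J\le16\Delta\,E_QV.$$
Combining this with (A.16), Step 1 and $E_QW\ge1$ gives $|E_PW/E_QW-1|\le C\Delta$. As $\Delta$ is small, (A.15) implies $b\log p\le C\Delta$. Together with Steps 1 and 2, this proves the theorem. □

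### A.3. Proofs for Section 5

*Proof of Lemma 5.1.* Let $N$ be the tail function of $\xi-\zeta$, and write $\lambda_p(\xi)=\theta\log p$, so that $\theta\ge1$.

For $|t|\le T$ we have $|N(t)|\le C\theta(1+|t|)\varphi(t)$. For $|t|>T$, monotonicity of the tails gives $|N(t)|\le C\theta(\log p)/p$. Hence $a_p\le C\theta\log p$ and $b_p\le C\theta$. As $\xi$ has mean zero, the Cauchy–Schwarz inequality gives
$$m_p\le\int_{|x|>T}|x|\,d\xi\le C_\xi\sqrt{\theta(\log p)/p}.$$
This proves the upper bound.

Conversely, for $1\le t\le T$,
$$\frac{\xi([t,\infty))-C\bar\Phi(t)}t\le\int_{t-1/t}^tN\le Cb_p\varphi(t),$$
and the lower tail is treated in the same way. Thus $\theta\le C(b_p+1)$.

Since $\xi\ne\zeta$, there is a bounded interval $I$ on one side of zero with $\int_IN\ne0$. Once $I\subset[-T,T]$, we have $b_p\ge|\int_IN|$, and so $\theta\le C_\xi b_p$. For the finitely many remaining $p$, both $\Lambda_p(\xi-\zeta)$ and $\lambda_p(\xi)$ are positive and finite. □

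*Proof of Lemma 5.2.* Write $P=P_e(\beta)$.

**Proof of (1).** Let $K$ be a $p$-polyhedron, and let $\Theta$ be uniform on the unit sphere and independent of all other variables. Averaging over rotations gives
$$|P^{\otimes p}(K)-\Pr(|\epsilon|\Theta\in K)|\le D_p(\beta).$$
It remains to compare $|\epsilon|\Theta$ with $|Z|\Theta$, where $Z$ is standard Gaussian in $\mathbb R^p$.

Construct $\epsilon$ from $Z$ by replacing each coordinate, independently with probability $\beta$, by a draw from $\xi$. Let $I$ be the set of replaced coordinates, and put
$$V=\sum_{i\in I}Z_i^2/|Z|^2,\qquad W=\sum_{i\in I}\epsilon_i^2.$$
Then $(I,V,W)$ is independent of $|Z|$, with $\mathbb EV=\beta$ and $\mathbb EW\le C_\xi\beta p$. By Chebyshev's inequality, the event $\{I\ne\emptyset,\ |Z|^2<p/2\}$ has probability at most $\beta p\cdot8/p=8\beta$. Outside this event, both $|\epsilon|$ and $|Z|$ lie between
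$$R_-=\sqrt{1-V}\,|Z|\qquad\text{and}\qquad R_+=\sqrt{1+2W/p}\,|Z|.$$

Write $K=K'\cap K''$, where $K'$ collects the halfspaces containing the origin and $K''$ the others. The indicators of $K'$ and $K''$ are monotone along rays from the origin. Given $(V,W)$, the vectors $R_\pm\Theta$ are isotropic Gaussian. Applying Lemma 3.4 to $K'$ and $K''$ therefore gives
$$|\Pr(|\epsilon|\Theta\in K)-\gamma_1(K)|\le8\beta+2\,\mathbb E\min\Big\{1,\ C\log p\,\log\frac{1+2W/p}{1-V}\Big\}.$$
The minimum is at most $C(V+W/p)\log p$, so the right side is at most $C_\xi\beta\log p$.

**Proof of (2).** Let $Q$ be the distribution of $(\epsilon_1+\epsilon_2)/\sqrt2$. Then $P-Q=\beta\nu_1+\beta^2\nu_2$, where $\nu_1$ and $\nu_2$ are signed measures of mass zero that depend only on $\xi$. With $h(s)=e^{s^2/2}\hat\xi(s)-1$,
$$\hat\nu_1(s)=e^{-s^2/2}\big(h(s)-2h(s/\sqrt2)\big).$$
Our moment assumptions make $h$ twice differentiable, with $h(0)=h'(0)=0$. If $\nu_1=0$, then
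$$h(s)=\lim_j2^jh(2^{-j/2}s)=h''(0)s^2/2,$$
and $\xi$ belongs to the excluded family. Hence $\nu_1\ne0$. There is then a fixed bounded interval $I$ on one side of zero such that the tail function $N$ of $P-Q$ satisfies $|\int_IN|\ge c_\xi\beta$ for all $\beta\le\beta_0(\xi)$.

For $p$ below any fixed bound, it suffices to note that $D_p(\beta)\ge\|P-Q\|_\infty\ge c_\xi\beta$. For large $p$, let $q=\lfloor p/2\rfloor$. Rotating $q$ disjoint pairs of coordinates shows that $D_p(\beta)\ge\Delta_q(Q,P)$, and the interval $I$ gives $b_q(P-Q)\ge c_\xi\beta$.

Since $a_p(P-\zeta)\le1$, we have $P(|x|\ge t)\le4\max\{\bar\Phi(t),1/q\}$. Theorem 4.1, with $P$ as the reference distribution, now gives $D_p(\beta)\ge c_\xi\min\{1,\beta\log p\}$. Finally, $\beta\log p\le C_\xi$ by Lemma 5.1. □

*Proof of Theorem 2.2.* If $AA^t=BB^t$, then $F^A_\zeta=F^B_\zeta$. Theorem 3.1 and Lemma 5.1 therefore give, for every $\beta\in(0,1)$,
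$$D_p(\beta)\le2\Delta_p(P_e(\beta),\zeta)\le C_\xi\beta\lambda_p(\xi).\tag{A.17}$$

For the lower bound, write $\Lambda_p=\Lambda_p(\xi-\zeta)$, and decrease $\beta_0$ so that $\beta_0\Lambda_2\le1$. If $\beta\Lambda_p\le1$, then Theorem 4.1 and the two parts of Lemma 5.2 give
$$c\beta\Lambda_p\le D_p(\beta)+C_\xi\beta\log p\le C_\xi D_p(\beta).$$

If $\beta\Lambda_p>1$, choose $2\le q<p$ with $\beta\Lambda_q\le1<\beta\Lambda_{q+1}$. The function $(1+t)\varphi(t)$ varies by a bounded factor on $[T_q,T_{q+1}]$, so $\lambda_{q+1}(\xi)\le C\lambda_q(\xi)$. By Lemma 5.1, $\beta\Lambda_q\ge c_\xi$. Padding matrices with zeros shows that $D_p(\beta)\ge D_q(\beta)$, and the first case gives $D_q(\beta)\ge c_\xi$. Lemma 5.1 completes the proof. □

*Proof of Corollary 5.3.* The first claim follows from (A.17) and the triangle inequality. For the second, Theorem 2.2 provides invertible $A_n,B_n$ with $A_nA_n^t=B_nB_n^t$, and points $x_n$, such that for large $n$,
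$$\sqrt n\,|F^{A_n}_{\beta_n}(x_n)-F^{B_n}_{\beta_n}(x_n)|\ge c_\xi\min\{\sqrt n,r_n\}\to\infty.$$
The variable $\sqrt n(\mathbb F_n(x_n)-F^{A_n}_{\beta_n}(x_n))$ has mean zero and variance at most $1/4$, and the claim follows. □

## References

[1] A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[2] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *Proc. FOCS*, 1985.

[3] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2017.

[4] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[5] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

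[6] A. De, S. Nadimpalli and R. A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

[7] P. Harsha, A. Klivans and R. Meka. An invariance principle for polytopes. *J. ACM* 59, 2012.

[8] A. Klivans, R. O'Donnell and R. A. Servedio. Learning geometric concepts via Gaussian surface area. *Proc. FOCS*, 2008.

[9] L. Mattner. A convolution inequality, yielding a sharper Berry–Esseen theorem for summands Zolotarev-close to normal. *Theory Probab. Math. Statist.* 111, 2024.

[10] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.

[11] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[13] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7, 2006.

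[14] A. Sokol, M. H. Maathuis and B. Falkeborg. Quantifying identifiability in independent component analysis. *Electron. J. Stat.* 8, 1438–1459, 2014.

[15] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

[16] The optimal rate in the high-dimensional central limit theorem for rectangles. Preprint, arXiv:2612.19649.
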